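# On the Workload Needed to Halve the Gap between Majority Voting and the Dawid–Skene Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Sun, Chen and Huai proposed that a learned Dawid–Skene rule overtakes majority voting once every worker has completed $\Delta^{-2}\ln(2|\mathcal H|/\delta)$ tasks, where $\Delta$ is the gap between the two ideal error rates. We determine, up to constant factors, the worst-case number of tasks per worker needed to recover half of this gap. We consider binary tasks, non-adaptive assignments with $m$ workers per task, and one-coin workers drawn independently from a known pool with bounded log-odds. Suppose that majority voting has error at most $(1-\gamma)/2$ and the gap is at least $\Delta$, where $\gamma\le0.9$ and $\Delta$ is at most a small constant times $\gamma$. Then the answer is of order

$$\frac1{\gamma^2}\left(\frac m{\gamma\Delta}+\frac{\kappa_m}{\Delta^2}\right),\qquad \kappa_m=\begin{cases}1,&m\text{ even},\\4^{-m},&m\text{ odd}.\end{cases}$$

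Gold labels remove exactly the factor $\gamma^{-2}$. The lower bound holds for every such assignment and every inference rule. A plug-in rule on a sparse assignment attains it. The upper bound rests on an inequality that bounds the probability of a near tie in the optimal vote by the suboptimality of majority voting.

## 1 Introduction

A requester who buys several answers per task can count votes, or can learn the workers' abilities and weight the votes. With known abilities, log-odds weights are optimal [Nitzan and Paroush, 1982]. In practice the abilities must be learned from the tasks that each worker completes.

[Fang *et al.*, 2018] uses this learning cost to explain why experiments disagree on the ranking of majority voting (MV) and the homogeneous Dawid–Skene (HDS) rule [Dawid and Skene, 1979]. It fixes the number $m$ of workers per task and places the crossover at

$$n_0=\frac1{\Delta^2}\ln\frac{2|\mathcal H|}{\delta},\qquad\Delta=\eta^{\rm MV}-\eta^{\rm HDS},\tag{1}$$

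tasks per worker. Here $\mathcal H$ is the class of aggregation rules and $\delta$ is a failure probability. Weighted votes include the majorities of all $2^{m-1}$ odd subsets of workers, so $n_0$ is at least of order $m/\Delta^2$. Given true labels, VC theory also yields the sufficient workload $O(m/\Delta^2)$ [Devroye *et al.*, 1996]. We ask how far this can be improved.

Other theoretical work addresses different quantities. [Karger *et al.*, 2014] finds the order of the optimal number of answers per task, and [Gao *et al.*, 2016] finds the exact error exponent when every worker answers many tasks. [Manino *et al.*, 2019] computes workload-dependent exponents for Beta pools. [Ok *et al.*, 2016] proves that belief propagation is asymptotically optimal on random assignments with enough workers per task. Closest to our upper bound, [Berend and Kontorovich, 2014] bounds the error of plug-in rules trained on true labels in terms of a committee potential. To our knowledge, no earlier result gives matching bounds on the workload in terms of the gap to MV.

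Our contributions, for binary tasks and independently drawn one-coin workers with bounded log-odds, are the following:

- We prove a lower bound on the workload needed to recover any fixed fraction of the gap. It covers all non-adaptive assignments with $m$ workers per task and all inference rules, with or without gold labels.
- We prove a matching upper bound for half of the gap, using assignments without short cycles. When MV has a constant advantage over guessing, the product $m/\Delta^2$ becomes the sum $m/\Delta+\kappa_m/\Delta^2$.
- We show that parity changes the order of the workload. The term $\Delta^{-2}$ is necessary for even $m$, while for odd $m$ its coefficient is of order $4^{-m}$. We also show that (1) can be far too small when the crowd is weak.

## 2 Overview of the Workflows

### 2.1 Task Allocation

Task $j$ has a true label $y_j\in\{\pm1\}$, and the labels are independent and uniform. Worker $i$ answers each assigned task correctly with probability $w_i$, independently. We call $\lambda_i=\frac12\ln\frac{w_i}{1-w_i}$ the worker's *score*, so that $2w_i-1=\tanh\lambda_i$. Scores are drawn independently from a *pool* $\mathcal W$.

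As in [Fang *et al.*, 2018], the pool is known and the scores are bounded. We fix any $\Lambda\ge16$ and require $|\lambda_i|\le\Lambda$. The positive constants $c,C$, and those hidden in $\asymp$, depend at most on $\Lambda$ and may change from line to line.

An *assignment of workload $n$* is a finite bipartite graph in which every task has $m\ge2$ distinct workers and every worker has at most $n$ tasks. It is chosen independently of the labels, scores and answers. The total number of tasks is unrestricted.

### 2.2 Result Inference

A *workflow* is an assignment together with an inference rule, which may use all the answers. Its error rate is the error probability averaged over the tasks. In a workflow *with gold*, the rule deciding a task may also use the true labels of all other tasks.

Fix a *target* task with label $y$, scores $\lambda_1,\dots,\lambda_m$ and answers $x_1,\dots,x_m$. Put

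$$S=\sum_ix_i,\qquad L=\sum_i\lambda_ix_i.$$

MV outputs the sign $g$ of $S$, and the ideal HDS rule outputs the sign of $L$. Both break ties with a fair coin. We denote their error rates by $\eta^{\rm MV}$ and $\eta^{\rm HDS}$, and define the *advantage* and the *gap* of the pool by

$$\gamma_{\mathcal W}=1-2\eta^{\rm MV},\qquad\Delta_{\mathcal W}=\eta^{\rm MV}-\eta^{\rm HDS}.$$

A change of measure simplifies these quantities. Let $V$ be everything that the rule sees apart from $x$, including its own randomness. Given $\lambda$, it is independent of $(x,y)$. Let $\widetilde{\mathcal W}$ have density proportional to $1/\cosh\lambda$ with respect to $\mathcal W$. Each of these two laws determines the other.

Under the *reference law* $\mathbb Q$, the target's scores are i.i.d. from $\widetilde{\mathcal W}$, the variable $V$ keeps its conditional law given $\lambda$, and $x_1,\dots,x_m,y$ are fair signs independent of everything else. Since $\mathbb P(x\mid y,\lambda)=e^{yL}\prod_i(2\cosh\lambda_i)^{-1}$, we have

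$$\frac{d\mathbb P}{d\mathbb Q}=\beta e^{yL},\qquad\beta=(\mathbb E\cosh\lambda_1)^{-m}\le1.$$

Here and below, $\mathbb E$ denotes expectation under $\mathbb Q$. Any rule $h\in\{\pm1\}$ therefore satisfies

$$\mathrm{err}(h)=\tfrac\beta2\,\mathbb Ee^{-hL},\tag2$$

$$\mathrm{err}(h)-\eta^{\rm HDS}=\beta\,\mathbb E\big[\sinh|L|\;\mathbf I(hL<0)\big],\tag3$$

$$\eta^{\rm MV}-\mathrm{err}(h)=\beta\,\mathbb E\big[-\sinh(gL)\,\mathbf I(h\ne g)\big].\tag4$$

We write $z_+=\max(z,0)$ and $z_-=(-z)_+$, and use three standard facts.

- **(F1)** By Hölder's inequality, $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}$. In particular, $\sqrt{m/3}\le\mathbb E|S|\le\sqrt m$.
- **(F2)** If $K$ of the reals $b_i$ satisfy $|b_i|\ge b$, then $\sum_ib_ix_i$ lies in any given open interval of length $2b$ with probability at most $(K+1)^{-1/2}$ [Erdős, 1945].
- **(F3)** By Stirling's formula, $\mathbb Q(S=j)\asymp m^{-1/2}$ when $|j|\le\sqrt m$ and $j\equiv m\pmod2$.

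## 3 The Workload Complexity of Crowdsourcing

**Definition 1.** *The workload complexity $\mathcal N(m,\gamma,\Delta)$ is the least $n$ with the following property. For every pool with $\gamma_{\mathcal W}\ge\gamma$ and $\Delta_{\mathcal W}\ge\Delta$, some workflow of workload $n$ has error rate at most $\eta^{\rm MV}-\Delta_{\mathcal W}/2$.*

**Definition 2.** *$\mathcal N^{\rm gold}(m,\gamma,\Delta)$ is defined in the same way, for workflows with gold.*

We ask for a fixed share of the gap because an arbitrarily small improvement over MV can be available at workload two (Proposition 1). To treat both definitions together, we define the *effective workload*

$$\bar n=\gamma^2n\ \text{ without gold},\qquad\bar n=n\ \text{ with gold}.$$

## 4 Main Results

Let $\kappa_m=1$ for even $m$ and $\kappa_m=4^{-m}$ for odd $m$.

**Theorem 1.** *There is $c_0>0$ such that, for all $m\ge2$, $0<\gamma\le0.9$ and $0<\Delta\le c_0\gamma$,*

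$$\mathcal N^{\rm gold}(m,\gamma,\Delta)\asymp\frac m{\gamma\Delta}+\frac{\kappa_m}{\Delta^2},\qquad\mathcal N(m,\gamma,\Delta)\asymp\frac1{\gamma^2}\left(\frac m{\gamma\Delta}+\frac{\kappa_m}{\Delta^2}\right).$$

**Remarks.** The first term is the price of estimating $m$ weights. The second is the price of resolving ties. An even panel of nearly equal workers often ties, and tiny differences in ability then decide the optimal vote. An odd panel can tie too, for example when one worker counts double. But a pool that produces one such worker sometimes produces two, and this creates a gap that is easier to recover. Lemma 1 shows that only ties of probability $O(2^{-m})$ escape this effect. Parity effects in the accuracy of MV itself are classical [Lam and Suen, 1997]. Here parity changes the cost of learning.

We first prove the lower bound.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following holds, with or without gold. Let $m\ge2$, $0<\gamma\le0.9$ and $\bar n\ge m/\gamma^2$. There is a pool with scores in $[5\gamma/\sqrt m,\,25\gamma/\sqrt m]$, with $\gamma_{\mathcal W}\ge\gamma$, and with*

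$$\Delta_{\mathcal W}\ge c_\varepsilon\left(\frac m{\gamma\bar n}+\sqrt{\frac{\kappa_m}{\bar n}}\right),\tag5$$

*on which every workflow of workload $n$ has error rate at least $\eta^{\rm MV}-\varepsilon\Delta_{\mathcal W}$.*

*Proof.* Let $\rho\in(0,1)$ be small, depending only on $\varepsilon$. The constants $c,C$ do not depend on $\rho$.

*Step 1: the pool.* For an integer $r\ge2$, put $R=\sqrt{2r+3}$, and let $\zeta$ have density proportional to $(1-z^2/R^2)^r$ on $[-R,R]$. Beta integrals show that

$$\mathbb E\zeta^{2i}=R^{2i}\prod_{l=1}^i\frac{2l-1}{2r+2l+1}\le(2i-1)!!,\qquad\mathbb E\zeta^2=1,$$

and that the density has Fisher information $J=1+\frac3{(r-1)(2r+3)}$. Choose $r=r(\rho)$ so that $J\le1+\rho^2$. Put

$$a=10\gamma,\qquad d=\frac a{\sqrt m},\qquad\sigma=\frac\rho{R\sqrt{\bar n}},\qquad\omega=\sigma\sqrt m\le\rho\gamma.$$

Let $\widetilde{\mathcal W}$ be the law of $\alpha+\sigma\zeta$. The *type* $\alpha\in[d,2d]$ is independent of $\zeta$ and is specified in Step 4. Since $R\sigma\le d/2$, all scores lie in $[d/2,5d/2]\subset(0,16]$. Also $\beta\ge e^{-25a^2/8}\ge c$.

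The advantage of MV is at least its advantage when all scores equal $d/2$. By (2) and (F1), the latter is at least each of

$$\frac{\mathbb E\sinh(d|S|/2)}{\cosh^m(d/2)}\ge\frac{ae^{-a^2/8}}{2\sqrt3}\qquad\text{and}\qquad1-\frac1{\cosh^m(d/2)}\ge\frac{a^2}{8+a^2}.$$

The first bound is at least $\gamma$ for $\gamma\le0.1$, and the second is at least $\gamma$ for $0.1\le\gamma\le0.9$. Thus $\gamma_{\mathcal W}\ge\gamma$.

Fix any assignment and any target. Write $\lambda_i=\alpha_i+\sigma\zeta_i$ and

$$gL=A+H,\qquad A=g\sum_i\alpha_ix_i,\qquad H=g\sigma\sum_i\zeta_ix_i.$$

Under $\mathbb Q$, the variable $H$ is symmetric and independent of $(x,g,\alpha)$. It has variance $\omega^2$, and its even moments are at most those of $N(0,\omega^2)$.

*Step 2: the data say little about $H$.* Add to $V$ the types of the target's workers and the scores of all other workers. This can only help the rule. We claim that $\hat H=\mathbb E[H\mid x,g,V]$ satisfies

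$$\mathbb E[\hat H^2\mid x,g,\alpha]\le C\rho^2\omega^2.\tag6$$

Condition on $x,g,\alpha$ and the other workers' scores. Then $H=\omega\,v\cdot\zeta$ for the unit vector $v=gx/\sqrt m$. Consider another task, with score vector $\lambda'$, answers $x'$ and label $y'$. Let $u$ be the restriction of $v$ to its workers, with zeros for workers outside the target's panel. We bound the Fisher information of this task about $\lambda'$ in direction $u$.

With gold, the derivative of the log-likelihood is $y'\,u\cdot x'$ minus a constant. Its variance is at most $\|u\|^2$.

Without gold, the likelihood is $\cosh(\lambda'\cdot x')\prod_i(2\cosh\lambda'_i)^{-1}$, so the derivative is $(u\cdot x')\tanh(\lambda'\cdot x')$ minus a constant. Given $y'$, any linear form $b\cdot x'$ is a sum of independent terms whose mean has size at most $\|b\|\|\lambda'\|\le C\|b\|$. Its $L^4$ norm is therefore at most $C\|b\|$. By $|\tanh z|\le|z|$ and Cauchy–Schwarz, the Fisher information is at most $C\|u\|^2\|\lambda'\|^2\le C\gamma^2\|u\|^2$.

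The tasks are independent given all scores, and the values $\|u\|^2$ sum to at most $n$. So in both settings the Fisher information about $\zeta$ in direction $v$ is at most $I=C\bar n\sigma^2\le C\rho^2$.

We now use the van Trees argument [Gill and Levit, 1995]. Let $f$ be the joint density of $\zeta$ and the data. For any estimator $\phi$, integration by parts gives $\mathbb E[(\phi-v\cdot\zeta)\,\partial_v\ln f]=1$. Moreover $\mathbb E(\partial_v\ln f)^2\le J+I$, so the mean squared error of $\phi$ is at least $1/(J+I)$. Hence $\hat H$ has second moment at most $\omega^2(1-1/(J+I))$, which proves (6).

*Step 3: gain and gap.* For a rule $h$, let

$$G=\mathbb E[-\sinh(A+H)\,\mathbf I(h\ne g)\mid x,g,\alpha].$$

By (4), the gain of $h$ over MV is $\beta\,\mathbb EG$. If $A\ge0$, then $-\sinh(A+H)\le-\sinh H$. Replacing $\sinh H$ by $H$ and using (6) gives

$$G\le C\rho\omega+\mathbb E|\sinh H-H|\le C\rho\omega+C\omega^3\le C\rho\omega.\tag7$$

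If $A>0$, we also have

$$G\le\mathbb E\big[\sinh|H|\;\mathbf I(|H|>A)\mid A\big]\le C\omega^4/A^3.\tag8$$

Put $\pi=\mathbb Q(A\le\omega/4)$ and $\pi_0=\mathbb Q(A=0)\le\pi$. By (F1), $\mathbb EH_-\ge\omega/(2\sqrt3)$. Since $1/(2\sqrt3)>1/4$, identity (3) gives

$$\Delta_{\mathcal W}\ge\beta\,\mathbb E(A+H)_-\ge c\beta\omega\pi.\tag9$$

Suppose that $\alpha$ takes values in $\{d,2d\}$. Then $A\in d\mathbb Z$, and by (F2) each value has probability at most $C/\sqrt m$. From (7) and (8),

$$\mathbb E[G\,\mathbf I(A\ge0)]\le C\rho\omega\pi_0+\frac C{d\sqrt m}\int_0^\infty\min\Big(\rho\omega,\frac{\omega^4}{z^3}\Big)dz\le C\rho\omega\pi+C\rho^{2/3}\frac{\omega^2}a.\tag{10}$$

*Step 4: the types.* Note that $\omega^2/a=\frac{\rho^2}{10R^2}\cdot\frac m{\gamma\bar n}$. If $m$ is odd and the second term of (5) exceeds the first, we use Case (c). Otherwise we use Case (a) or (b).

**(a) $m$ is even, or $\omega\ge4d$.** Take $\alpha=d$, so that $A=d|S|\ge0$. Since $\omega/(4d)\le\sqrt m$, (F3) gives $\pi\ge c(m^{-1/2}+\omega/a)$. By (9), $\Delta_{\mathcal W}\ge c(\sigma+\omega^2/a)$. By (9) and (10), the gain is at most $C\rho^{2/3}\Delta_{\mathcal W}$.

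**(b) $m$ is odd and $\omega<4d$.** Put $\nu=\rho^{1/3}\omega/(4d)\le1$. Take $\alpha=2d$ with probability $\nu/m$, and $\alpha=d$ otherwise. Let $B$ count the target's workers of type $2d$.

We have $A=0$ whenever $B=1$, $|S|=1$ and the doubled worker is in the minority. Hence $\pi\ge c\nu/\sqrt m\ge c\rho^{1/3}\omega/a$, and $\Delta_{\mathcal W}\ge c\rho^{1/3}\omega^2/a$.

Since $A\ge d(|S|-B)$, the event $A<0$ forces $|S|<B$, $B\ge2$ and $|A|\le dB\le9B$. On this event,

$$G\le\mathbb E[\sinh(|A|+|H|)\mid A]\le C(|A|+\omega)e^{|A|}\le CdBe^{9B}.$$

The variables $B$ and $S$ are independent, so

$$\mathbb E[G\,\mathbf I(A<0)]\le C\sum_{b\ge2}\frac{\nu^b}{b!}\cdot\frac b{\sqrt m}\cdot dbe^{9b}\le\frac{Cd\nu^2}{\sqrt m}\le C\rho^{2/3}\frac{\omega^2}a.$$

With (9) and (10), this shows that the gain is at most $C\rho^{1/3}\Delta_{\mathcal W}$.

**(c) $m=2k+1$ and $m/\sqrt{\bar n}<\gamma2^{-m}$.** Take $\alpha$ uniform on $\{d,\,d+d/k\}$. Then $A$ is a nonnegative multiple of $d/k$. It vanishes exactly when $|S|=1$, all majority voters have the low type, and all minority voters have the high type. Hence $\pi_0\ge c2^{-m}/\sqrt m$, and (9) gives $\Delta_{\mathcal W}\ge c2^{-m}\sigma$.

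Moreover $|H|\le mR\sigma<\gamma2^{-m}<d/k$, so $G\le0$ unless $A=0$. By (7) and (9), the gain is at most $C\rho\Delta_{\mathcal W}$.

In every case (5) holds with a constant depending only on $\rho$, and the gain on each target is at most $C\rho^{1/3}\Delta_{\mathcal W}$. Choose $\rho$ with $C\rho^{1/3}\le\varepsilon$ and average over the targets. □

We next describe a workflow that matches this bound. Take an assignment in which every worker has exactly $n\ge2$ tasks and every cycle has length at least 8. Such graphs exist for all $m,n\ge2$ [Füredi *et al.*, 1995].

Let $x_{ij}$ be the answer of worker $i$ to task $j$. Let $r_{ij}\in\{-1,0,1\}$ be the sign of the sum of the other $m-1$ answers to that task, and let $\gamma'$ be the advantage of MV with $m-1$ workers. With gold, take $r_{ij}=y_j$ and $\gamma'=1$ instead. For each worker $i$ of the target, set

$$\hat\lambda_i=\psi\Big(\frac1{(n-1)\gamma'}\sum_jx_{ij}r_{ij}\Big),\tag{11}$$

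where $j$ ranges over the worker's other tasks. The function $\psi$ clips its argument to $[-\tanh(\Lambda+1),\tanh(\Lambda+1)]$ and then applies $\operatorname{artanh}$. The rule $\hat h$ outputs the sign of $\sum_i\hat\lambda_ix_i$.

This rule uses the pool only through $\gamma'$, which is determined by the mean accuracy. Estimating abilities from agreement with a majority is standard, as in the one-step weighted vote of [Li *et al.*, 2013].

**Theorem 3.** *For every pool with $\gamma_{\mathcal W}\ge\gamma>0$, with or without gold, this workflow satisfies*

$$\mathrm{err}(\hat h)-\eta^{\rm HDS}\le C\left(\frac m{\gamma\bar n}+\sqrt{\frac{m\Delta_{\mathcal W}}{\gamma\bar n}}+\sqrt{\frac{\kappa_m}{\bar n}}\right).$$

Fast rates for plug-in rules usually require an assumption that near ties are rare [Audibert and Tsybakov, 2007]. We use that argument, but derive the bound on near ties from the gap itself. The first lemma says that a sum which often reaches a level must also overshoot it. Its first case uses a splitting argument in the style of [Hoffmann-Jørgensen, 1974].

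**Lemma 1.** *Let $m=2k+1\ge5$, and let $\xi$ be bounded with mean zero. Let $T$ be the sum of $k+1$ copies of $\xi$ and $k$ copies of $-\xi$, all independent. If $u>0$ and $p=\mathbb Q(T\ge u)\ge2^{2-m}$, then $\mathbb E(T-u)_+\ge cup^2$.*

*Proof.* Put $\mu=\mathbb ET_+$, and write $T_U$ for the sum over a block $U$ of summands. By Jensen's inequality, deleting summands cannot increase the expectation of a convex function of the sum. In particular, $\mathbb E(T_U)_+\le\mu$.

*Case 1: $\mu\le u\sqrt p/15$.* Split the summands into three blocks, dividing each of the two kinds as evenly as possible. If $T\ge u$, then one block sum is at least $2u/3$, or two block sums are at least $u/6$. By Markov's inequality and independence, the second event has probability at most $3(6\mu/u)^2\le p/2$. So some block $U$ has $\mathbb Q(T_U\ge2u/3)\ge p/6$.

This block contains at most half of each kind, because $\lceil i/3\rceil\le i/2$ for $i\ge2$. Hence there is a disjoint block $U'$ whose sum has the same law, and

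$$\mathbb E(T-u)_+\ge\mathbb E(T_U+T_{U'}-u)_+\ge\frac u3\Big(\frac p6\Big)^2.$$

*Case 2: $\mu>u\sqrt p/15$.* Let $\ell=\lceil\log_2(2/p)\rceil$. We construct at most $2\ell$ disjoint blocks such that

1. all block sums are positive with probability at most $p/2$;
2. each block has $\mathbb E(T_U)_+\ge\mu/(2\ell)$.

If $\ell\le k$, take $\ell$ blocks with $b=\lfloor k/\ell\rfloor$ summands of each kind. Their sums are independent and symmetric, which gives property 1. Since $k+1\le2b\ell$, all the summands can be partitioned into $2\ell$ sets with at most $b$ of each kind. Subadditivity of $z_+$ and Jensen's inequality give property 2.

If $\ell>k$, take the $m\le2\ell$ singletons. Property 2 holds because $\mu\le m\,\mathbb E\xi_+=m\,\mathbb E\xi_-$. Property 1 holds because

$$\mathbb Q(\xi>0)^{k+1}\,\mathbb Q(\xi<0)^k\le4^{-k}\le p/2.$$

By property 1, with probability at least $p/2$ we have $T\ge u$ while some block sum is nonpositive. So some block satisfies $\mathbb Q(T-T_U\ge u)\ge p/(4\ell)$. By independence and property 2,

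$$\mathbb E(T-u)_+\ge\frac p{4\ell}\cdot\frac\mu{2\ell}\ge\frac{up^{3/2}}{120\,\ell^2}\ge cup^2,$$

since $\ell^2\sqrt p$ is bounded. □

**Lemma 2.** *Let $m\ge2$, let $\lambda_1,\dots,\lambda_m$ be i.i.d. and bounded, and let the $x_i$ be independent fair signs. Put $s=\mathbb E|L|$ and $D=\mathbb E(gL)_-$. If $s>0$, then for all $t\ge0$, with an absolute constant $C$,*

$$\mathbb Q(|L|\le t)\le C\left(\frac ts+\sqrt{\frac Ds}+\sqrt{\frac{\kappa_m}m}\right).$$

*Proof.* We may assume $D<s/8$. Since $s-2D=\mathbb E[gL]=\mathbb E\lambda_1\cdot\mathbb E|S|$, the mean score is positive. The claim is scale invariant, so assume $\mathbb E\lambda_1=1$. Then $\sqrt{m/3}\le s<\frac43\sqrt m$, and it suffices to prove

$$\sqrt m\,\mathbb Q(|L|\le t)\le C\Big(t+\sqrt{D\sqrt m}+\sqrt{\kappa_m}\Big).\tag{12}$$

*Step 1: many scores are not small.* Let $I_i=\mathbf I(|\lambda_i|\ge0.01)$ and $q=\mathbb EI_1$. Then $\mathbb E[|\lambda_1|I_1]\ge0.99$. The variable $L$ has the same law as $\sum_i|\lambda_i|x_i$. Conditioning this sum on $(I_ix_i)_{i\le m}$ and using Jensen's inequality and (F1), we get

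$$s\ge\frac{0.99}q\,\mathbb E\Big|\sum_iI_ix_i\Big|\ge\frac{0.99\,m}{\sqrt{3mq+1}}.$$

If $q\le0.01$, the right side is at least $0.99\sqrt{m/0.53}>\frac43\sqrt m$, a contradiction. So $q>0.01$.

The count $K=\sum_iI_i$ satisfies $\mathbb E(K+1)^{-1}\le1/(mq)$. Hence (F2) gives $\sqrt m\,\mathbb Q(|L|\le t)\le C(1+t)$. This proves (12) unless

$$m=2k+1\ge5,\qquad t\le\tfrac14,\qquad D\sqrt m\le1,$$

which we now assume. For odd $1\le j\le m$, put

$$\pi_j=\mathbb Q(|S|=j),\qquad p_j=\mathbb Q(L\le t\mid S=j),\qquad D_j=\mathbb E[L_-\mid S=j].$$

By symmetry, $\mathbb Q(|L|\le t)\le\sum_j\pi_jp_j$ and $D=\sum_j\pi_jD_j$. In particular, $D_1\le CD\sqrt m$ by (F3).

*Step 2: margins $j\ge3$.* Condition on $S=j$, and let $\bar\lambda$ be the average score of the positive voters. Reversing the vote of a uniformly chosen positive voter produces the law conditioned on $S=j-2$. Jensen's inequality over this choice gives

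$$D_{j-2}\ge\mathbb E[(2\bar\lambda-L)_+\mid S=j]\ge\tfrac14\big(p_j-\mathbb Q(\bar\lambda<\tfrac14\mid S=j)\big).$$

Let $\lambda^*$ be the average of $k+1$ independent scores. Averaging over the minority's scores shows that

$$D_1\ge\mathbb E\big(k-(k+1)\lambda^*\big)_+\ge(k+1)\,\mathbb E(\tfrac12-\lambda^*)_+.$$

The average $\bar\lambda$ involves at least $k+1$ scores, so it is smaller than $\lambda^*$ in the convex order. Therefore

$$\mathbb Q(\bar\lambda<\tfrac14\mid S=j)\le4\,\mathbb E(\tfrac12-\lambda^*)_+\le8D_1/m.$$

Using $\pi_j\le\pi_{j-2}$, we obtain

$$\sqrt m\sum_{j\ge3}\pi_jp_j\le\sqrt m\,\big(4D+8D_1/m\big)\le CD\sqrt m\le C\sqrt{D\sqrt m}.$$

*Step 3: margin one.* Given $S=1$, the variable $T=1-L$ has the form in Lemma 1, with $\xi=1-\lambda_1$. For $u=1-t\ge3/4$, we have $\mathbb Q(T\ge u\mid S=1)=p_1$ and

$$\mathbb E[(T-u)_+\mid S=1]=\mathbb E[(t-L)_+\mid S=1]\le tp_1+D_1.$$

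So either $p_1<2^{2-m}$ or $cp_1^2\le tp_1+D_1$. In both cases $p_1\le C(t+\sqrt{D_1}+2^{-m})$. Since $\sqrt m\,\pi_1\le C$, inequality (12) follows. □

*Proof of Theorem 3.* Put $\tau=\sqrt{m/\bar n}$. We may assume $\tau\le1$, since otherwise the bound is trivial.

First we check that $\gamma'\ge\gamma/2$. This is immediate with gold. Without gold, average over the scores, so that the answers to a task are i.i.d. given its label. The advantage $\gamma_i$ of MV with $i$ workers is then the total variation distance between the laws of $i$ answers under the two labels. This distance is monotone and subadditive in $i$, so $\gamma_m\le\gamma_{m-1}+\gamma_1\le2\gamma'$.

Next we check that $s=\mathbb E|L|\ge c\gamma$. Let $M=\mathbb EL^2$. Then $\mathbb EL^4\le3M^2+\Lambda^2M$, so (F1) gives $\min(M,1)\le Cs$. Also $\beta\ge e^{-CM}$, because $\cosh\lambda\le1+C\lambda^2$ on $[-\Lambda,\Lambda]$. By (2), $2\eta^{\rm HDS}\ge e^{-CM-s}$. Hence

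$$\gamma\le1-2\eta^{\rm HDS}\le\min(1,CM+s)\le Cs.$$

Now condition on the target's scores and answers. There is no cycle of length at most 6, so the tasks and co-workers that enter (11) are all distinct. Thus the $m(n-1)$ products $x_{ij}r_{ij}$ are independent, lie in $[-1,1]$, and have means $\gamma'\tanh\lambda_i$.

The argument of $\psi$ in (11) therefore has mean $\theta_i=\tanh\lambda_i$ and variance at most $8/\bar n$. The function $\psi$ is Lipschitz, and for all real $z$,

$$|\psi(z)-\lambda_i-\psi'(\theta_i)(z-\theta_i)|\le C(z-\theta_i)^2.$$

So the conditional mean of $Z=\sum_i(\hat\lambda_i-\lambda_i)x_i$ has size at most $C\tau^2\le C\tau$. Changing one product changes $Z$ by at most $C/((n-1)\gamma')$. By the bounded differences inequality [McDiarmid, 1989], $Z$ deviates from its conditional mean by at least $z$ with probability at most $2e^{-cz^2/\tau^2}$. Consequently,

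$$\mathbb Q(|Z|\ge z\mid\lambda,x)\le Ce^{-3z/\tau}\qquad(z\ge0).$$

The event $\hat hL<0$ requires $|Z|\ge|L|$. Also $\sinh z\le ze^z\le\tau e^{2z/\tau}$ for $z\ge0$. By (3) and Lemma 2,

$$\begin{aligned}\mathrm{err}(\hat h)-\eta^{\rm HDS}&\le C\beta\tau\,\mathbb Ee^{-|L|/\tau}=C\beta\tau\int_0^\infty e^{-z}\,\mathbb Q(|L|\le z\tau)\,dz\\&\le C\beta\tau\left(\frac\tau\gamma+\sqrt{\frac D\gamma}+\sqrt{\frac{\kappa_m}m}\right).\end{aligned}$$

Finally $\beta\le1$, and (3) applied to MV gives $\beta D\le\Delta_{\mathcal W}$. Substituting $\tau$ completes the proof. □

*Proof of Theorem 1.* Put $F=m/(\gamma\Delta)+\kappa_m/\Delta^2$.

Suppose that $\bar n\ge C_1F$, $\gamma_{\mathcal W}\ge\gamma$ and $\Delta_{\mathcal W}\ge\Delta$. Theorem 3 bounds the excess error by $C(C_1^{-1}+2C_1^{-1/2})\Delta_{\mathcal W}$. This is at most $\Delta_{\mathcal W}/2$ for a large constant $C_1$, which proves both upper bounds.

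For the lower bounds, take $\varepsilon=1/3$ and $c_1=\frac12\min(c_\varepsilon,c_\varepsilon^2)$, and put $c_0=c_1/2$. Let $n$ be the largest workload with $\bar n\le c_1F$. Since $\Delta\le c_0\gamma$, we have $c_1F\ge2m/\gamma^2\ge2$, and hence $\bar n\ge c_1F/2\ge m/\gamma^2$. So Theorem 2 applies.

One of the two terms of $F$ is at least $F/2$, and the corresponding term of (5) shows that $\Delta_{\mathcal W}\ge\Delta$. On this pool, no workflow of workload at most $n$ recovers more than a third of the gap. This proves both lower bounds. □

## 5 Case Studies

We compare our results with the threshold (1), taking $\mathcal H$ to be the class of weighted votes on $m$ answers.

### 5.1 Crowds with a Constant Advantage

The following is immediate from Theorem 1.

**Corollary 1.** *Fix $\gamma\in(0,0.9]$ and let $4^{-m}\le\Delta\le c_0\gamma$. With constants that may also depend on $\gamma$,*

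$$\mathcal N\asymp\frac m\Delta\quad(m\text{ odd}),\qquad\mathcal N\asymp\frac m\Delta+\frac1{\Delta^2}\quad(m\text{ even}).$$

For example, let $\Delta=m^{-2}$ with $m$ large. The required workload is of order $m^3$ for odd panels and $m^4$ for even panels, whereas (1) is at least of order $m^5$.

For even panels, a strict but possibly tiny improvement needs almost no data. Thus (1) is not a workload below which MV is unbeatable.

**Proposition 1.** *Let $m$ be even, let $\gamma_{\mathcal W}>0$, and suppose that $\mathcal W$ is not a point mass. Then a workflow of workload two, without gold, has error rate strictly below $\eta^{\rm MV}$.*

*Proof.* Use the assignment of Theorem 3 with $n=2$. Let $b_i=x_{ij}r_{ij}\in\{\pm1\}$, where $j$ is the other task of the target's worker $i$. Under $\mathbb P$, the covariance of $b_i$ and $\tanh\lambda_i$ is $\gamma'\operatorname{Var}(\tanh\lambda_i)>0$. Given all the $b_i$, the target's workers are correct independently, and those with $b_i=1$ are strictly more accurate than those with $b_i=-1$.

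With positive probability the vote is tied, with $b_i=1$ throughout one side and $b_i=-1$ throughout the other. Following the first side on this event, and MV elsewhere, strictly lowers the error. □

### 5.2 Weak Crowds

When the crowd is close to guessing, (1) errs in the opposite direction.

**Corollary 2.** *Fix $m\ge2$ and $\varepsilon\in(0,1)$. There are $c'>0$ and pools with positive scores and $\Delta_{\mathcal W}\to0$ on which no workflow without gold, of workload at most $c'\Delta_{\mathcal W}^{-4}$, recovers more than an $\varepsilon$ fraction of the gap.*

*Proof.* Apply Theorem 2 with $n=\lceil m/\gamma^4\rceil$ and let $\gamma\to0$. The scores tend to zero, so $\Delta_{\mathcal W}\to0$. By (5), $\Delta_{\mathcal W}\ge c_\varepsilon\gamma/2$, and therefore $n\ge m(c_\varepsilon/2)^4\Delta_{\mathcal W}^{-4}$. □

For fixed $m$ and $\delta$, the threshold (1) is only of order $\Delta_{\mathcal W}^{-2}$. It therefore does not guarantee any fixed share of the gap, whatever inference rule is used.

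## 6 Conclusion

For binary tasks and independently drawn one-coin workers with bounded scores, we determined the order of the workload needed to halve the gap between MV and the ideal HDS rule, in the range $\gamma\le0.9$ and $\Delta\le c_0\gamma$. The panel size multiplies $\Delta^{-1}$ rather than $\Delta^{-2}$. The coefficient of $\Delta^{-2}$ is governed by parity, and the absence of gold costs a factor of order $\gamma^{-2}$.

We have not optimized the constants. Our upper bound without gold uses an assignment with no short cycles, which requires many tasks in total. Adaptive assignments, more than two labels and general confusion matrices are not covered.
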